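\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{Lem}{Lemma}
\newtheorem{Th}{Theorem}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem{Ex}{Example}
\numberwithin{equation}{section}
\newcommand{\wh}{\widehat}
\newcommand{\trans}{^{\rm T}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\cA}{\mathcal A}
\newcommand{\XX}{\mathbb X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Asymptotic Normality under a Working Model for the Nonignorable Missingness Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression with a nonignorably missing outcome and a shadow variable. The main theorem of Zhao and Ma asserts that their estimator is asymptotically normal whatever working model is used for the missingness mechanism. We give a short proof by conditioning on the covariates. When the mechanism depends on the outcome alone, the estimating equation is exactly conditionally unbiased, so the solution of its integral equation never has to be expanded. When the mechanism also depends on continuous covariates, moment bounds reduce the conditional bias to a deterministic smoothing bias. The stated limit then holds if and only if this bias is $o(N^{-1/2})$, and an example shows that the original conditions do not guarantee this.
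\end{abstract}

\section{Introduction}

Outcomes in medical studies and surveys are often missing for reasons connected with their own values. Such missingness is called nonignorable, and it can leave even a parametric regression unidentified. A common remedy is a shadow variable, a covariate that predicts the outcome but does not enter the missingness mechanism \citep{wang2014,zhao2015,miao2016}.

The mechanism itself remains hard to specify. Earlier methods model it parametrically \citep{ibrahim1996,wang2014} or semiparametrically \citep{kim2011,shao2016}. \citet{zm}, henceforth ZM, instead insert an arbitrary working mechanism into the efficient score. This score contains the solution of an integral equation, which they estimate from the covariates. Their main result is the asymptotic normality of the resulting estimator, stated as Theorem 1 for a special case and as Theorem 2 in general. Their analysis bounds the inverse of an integral operator and quantifies the difference between the estimated and exact solutions. It leads to a variance correction containing the inverse operator. \citet{lee2023} take a similar route under label shift. We know of no other proof of the ZM theorems.

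Our proof rests on one observation: the conditional mean of the score, given the covariates, is a linear functional of the residual in the integral equation. In the special case the estimator sets the sample average of these residuals to zero. The estimating equation is therefore conditionally unbiased, and mere consistency of the estimated solution is enough. No tangent space, expansion of an inverse operator or U-statistic is needed, and the variance correction turns out to be a conditional mean. In the general case smoothing makes the cancellation approximate. We bound the error using one exact identity and one double sum, which involves only the covariates.

We obtain the limits of ZM for their estimators, with arbitrary working mechanisms and over their whole bandwidth range. Their statements omit some hypotheses, which we must supply. For both theorems we assume differentiability in the parameter and nonsingularity of the matrix that the limit inverts, and we take the consistent root, whose existence we prove. For the kernel estimator we add continuity and nondegeneracy conditions that make its integral equation solvable. That estimator also needs a negligible smoothing bias. We show that this last condition is necessary, and that Theorem 2 of ZM is false without it.

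Several ingredients are classical. Efficient scores are known to remain unbiased at a wrong nuisance value in models that are linear in the nuisance \citep{bickel1982,tsiatis2004}. Our conditional variance argument is the one used with sample splitting \citep{bickel1982,schick1986}, with the covariates in the role of the auxiliary sample, as in work on balancing weights \citep{athey2018}. The double sum is handled by the projection of \citet{hoeffding1948}, as in \citet{powell1989}, and we center kernel estimators at their expectations, as in \citet{cattaneo2018}.

Section \ref{sec:prep} gives the notation and two lemmas. Sections \ref{sec:special} and \ref{sec:general} treat the special and general cases, and Section \ref{sec:disc} concludes. Proofs are in the Appendix and use no result of ZM.

\section{Notations and Assumptions}\label{sec:prep}

We observe $N$ independent copies $O_i$ of $O=(X,R,RY)$, where $R$ indicates that $Y$ is observed. Given $X=x$, the outcome has density $f=f(y\mid x;\beta)$ with respect to a measure $\mu$, with score $s=\partial\log f/\partial\beta$ and true parameter $\beta_0$. The covariate $X=(U,Z)$ has a pdf/pmf $f_X$, and $Z$ is a shadow variable:
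\begin{equation}\label{eq:general}
\pr(R=1\mid y,x)=\pi(y,u).
\end{equation}
In the special case $U$ is absent, so that $X=Z$ and
\begin{equation}\label{eq:special}
\pr(R=1\mid y,x)=\pi(y).
\end{equation}
We then omit $u$ and set $f_U=1$.

Let $\pi^*(y,u)$ be the working mechanism. For fixed $x=(u,z)$ and functions $a,c$ of $y$, define
\begin{align*}
M_x(c)&=\frac{\int c\,\pi^*f\,d\mu}{1-\int\pi^*f\,d\mu},
& T_Oc&=R\,c(Y)-(1-R)M_X(c),\\
L_xc&=\{c+M_x(c)\}f,
& \ip ac&=\int ac\,\pi^*d\mu .
\end{align*}
Inside these expressions, functions of the covariates are evaluated at the same $x$. Vectors are treated componentwise, and $C$ denotes a generic constant. Outside statements that vary $\beta$, we take $\beta=\beta_0$.

The working efficient score of ZM is $T_O(s-b)$, where $b(\cdot,u;\beta)$ solves an integral equation
\begin{equation}\label{eq:int}
\int L_{u,z}(s-b)\,F(dz)=0 .
\end{equation}
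Taking for $F$ the law $F_u$ of $Z$ given $U=u$ defines $b^*$. Taking an estimate of $F_u$ based on $\XX=(X_1,\dots,X_N)$ defines $\wh b$. Put
\[
S=T_O(s-b^*),\qquad \wh S_i=T_{O_i}(s-\wh b),\qquad \Psi_N(\beta)=N^{-1}\sum_{i=1}^N\wh S_i ,
\]
and let $S_i$ be the value of $S$ at $O_i$. The estimator $\wh\beta$ is a consistent root of $\Psi_N$. With a dot denoting the total derivative in $\beta\trans$, let
\[
A=E\dot S,\qquad g(x)=E(S\mid X=x),\qquad B=\var\{S-g(X)\}.
\]

The following are Conditions (A1)--(A3) of ZM, which they call (B1)--(B3) when $U$ is present.
\begin{itemize}
\item[(A1)] $\delta<\pi^*<1-\delta$ for some $\delta>0$.
\item[(A2)] The parameter domain is bounded, and the supports $\mathcal Y,\mathcal U,\mathcal Z$ of $Y,U,Z$ are compact, with $\mu(\mathcal Y)<\infty$.
\item[(A3)] The score $s$ is bounded. The functions
\begin{align*}
w_1(y,u)&=f_U(u)E\{f(y\mid X)\mid U=u\},\\
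w_2(t,y,u)&=f_U(u)\,\pi^*(t,u)\,E\Big\{\frac{f(y\mid X)f(t\mid X)}{1-\int\pi^*f\,d\mu}\,\Big|\,U=u\Big\}
\end{align*}
are bounded, and are bounded away from zero on their supports.
\end{itemize}
For each $u\in\mathcal U$, functions of $y$ live on the support of $w_1(\cdot,u)$, and $f(\cdot\mid u,z;\beta)$ is a density there for each $z\in\mathcal Z$. We also state two conditions for the usual Taylor expansion in $\beta$.
\begin{itemize}
\item[(C1)] On a closed ball $\mathcal B$ centered at $\beta_0$, both $s$ and $\dot s$ are bounded, and $\dot s$ is continuous in $\beta$ uniformly in $(y,x)$.
\item[(C2)] $A$ is nonsingular.
\end{itemize}
By (C1), the ratio $f(y\mid x;\beta)/f(y\mid x;\beta_0)$ is bounded and bounded away from zero on $\mathcal B$.

\begin{Lem}[Conditional mean]\label{lem:mean}
Assume (A1) and let $\omega=\pi/\pi^*-1$. For all $\beta$, $x$ and $c\in L^2(f\,d\mu)$,
\begin{equation}\label{eq:key}
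E_\beta(T_Oc\mid X=x)=\ip{\omega}{L_xc}.
\end{equation}
The form $\ip{a}{L_xc}$ is symmetric, and $\delta\int c^2f\,d\mu\le\ip{c}{L_xc}\le C\int c^2f\,d\mu$.
\end{Lem}

Thus $g(x)=\ip{\omega}{L_x(s-b^*)}$, which defines $g$ on all of $\mathcal U\times\mathcal Z$. Since $\omega$ does not depend on $z$, (\ref{eq:int}) and (\ref{eq:key}) also give $E_\beta S(\beta)=0$.

\begin{Lem}[Conditioning on the covariates]\label{lem:cond}
Assume (C2), let $S$ be bounded, and suppose that
\begin{itemize}
\item[(i)] $E\{\Psi_N(\beta_0)\mid\XX\}=\theta_N+o_p(N^{-1/2})$ for constants $\theta_N\to0$;
\item[(ii)] $N^{-1}\sum_iE(|\wh S_i-S_i|^2\mid\XX)=o_p(1)$;
\item[(iii)] $\Psi_N$ is continuously differentiable on $\mathcal B$ with probability tending to one, and\\ $\sup_{|\beta-\beta_0|\le\epsilon_N}|\dot\Psi_N(\beta)-A|=o_p(1)$ whenever $\epsilon_N\to0$.
\end{itemize}
Then a consistent root exists, and every consistent root satisfies
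\begin{equation}\label{eq:exp}
\{A+o_p(1)\}\sqrt N(\wh\beta-\beta_0)=-N^{-1/2}\sum_{i=1}^N\{S_i-g(X_i)\}-\sqrt N\theta_N+o_p(1).
\end{equation}
\end{Lem}

\section{The Estimator under Special Assumption (\ref{eq:special})}\label{sec:special}

\subsection{Estimation Procedure}

Algorithm 1 of ZM uses the empirical distribution of the covariates in (\ref{eq:int}). That is, $\wh b$ solves $\sum_iL_{X_i}(s-\wh b)=0$ at each $\beta$. Since $\wh b$ is fixed given $\XX$, Lemma \ref{lem:mean} yields
\begin{equation}\label{eq:exact}
E_\beta\{\Psi_N(\beta)\mid\XX\}=\Big\langle\omega,\;N^{-1}\sum_{i=1}^NL_{X_i}(s-\wh b)\Big\rangle=0 .
\end{equation}
This holds for every sample size and every working mechanism. It gives (i), the only hypothesis of Lemma \ref{lem:cond} that involves a rate.

\subsection{Theoretical Property}

ZM write the middle matrix of their limiting variance as $\var\{S-\eta(X)\}$, where their correction term, denoted $\mathbf h$ by them, is
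\begin{equation}\label{eq:eta}
\eta(x_i)=\int\{(\pi-1)\rho_i+w_1\cA^{-1}\rho_i\}\,d\mu,\qquad \rho_i=L_{x_i}(s-b^*),\quad \cA=EL_X .
\end{equation}

\begin{Th}\label{th:special}
Assume (\ref{eq:special}), (A1)--(A3), (C1) and (C2). Whatever the working mechanism,
\[
\sqrt N(\wh\beta-\beta_0)\to N\{0,A^{-1}B(A^{-1})\trans\}
\]
in distribution. Moreover $\eta(X)=g(X)$ almost surely, so $B=\var\{S-\eta(X)\}$.
\end{Th}

\begin{Rem}
We have $B=E\{\var(S\mid X)\}=\var(S)-\var\{g(X)\}$. Using the empirical covariate distribution in place of the true one therefore never increases the asymptotic variance. If $\pi^*=\pi$, then $\omega=0$, and the additional variance in Remark 1 of ZM is zero.
\end{Rem}

\section{The Estimator under General Assumption (\ref{eq:general})}\label{sec:general}

Let $U$ be continuous and of dimension $d$. Algorithm 2 of ZM solves (\ref{eq:int}) at $u=U_1,\dots,U_N$, giving $Z_j$ the weight $K_h(U_j-u)$. Their conditions on the kernel and bandwidth are as follows.
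\begin{itemize}
\item[(B4)] $K_h(u)=h^{-d}\prod_{l=1}^dK(u_l/h)$, where $K$ is a bounded symmetric kernel of order $m$, supported on $[-1,1]$, with a bounded derivative.
\item[(B5)] $h\to0$, $Nh^{2d}\to\infty$ and $Nh^{2m}\to0$.
\end{itemize}
The weights can be negative, so solvability of the equation is not automatic. We secure it through the next condition, which asks for no smoothness of $\pi$ or $\pi^*$.
\begin{itemize}
\item[(C3)] For $\beta\in\mathcal B$, $f$ is bounded, and $f,s,\dot s$ are continuous in $z$ uniformly in their other arguments. The map $u\mapsto F_u$ is weakly continuous on $\mathcal U$. For small $h$, $p_h(u)=EK_h(U-u)\ge C^{-1}$ on $\mathcal U$.
\end{itemize}

Rescaling $F$ does not change (\ref{eq:int}), so $\wh b$ is the solution for
\[
\wh F_u=N^{-1}\sum_{j=1}^Nk(u,U_j)\delta_{Z_j},\qquad k(u,u')=K_h(u'-u)/p_h(u),
\]
where $\delta_z$ is a point mass. Let $\bar b$ be the solution for $\bar F_u=E\wh F_u$, a signed measure of total mass one. The smoothing bias is the constant
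\begin{equation}\label{eq:theta}
\theta_N=E\{T_O(s-\bar b)\}=E\{T_O(b^*-\bar b)\}.
\end{equation}
Write $\cA_u,\bar\cA_u,\wh\cA_u$ for $\int L_{u,z}F(dz)$ with $F=F_u,\bar F_u,\wh F_u$. We regard these as operators both on $L^2(\mu)$ and on the bounded functions with the supremum norm.

\begin{Lem}[Consistency]\label{lem:cons}
Assume (A1)--(A3), (B4), (B5), (C1) and (C3). Then $\cA_u^{-1}$ is uniformly bounded in both operator norms. Uniformly in $u\in\mathcal U$ and $\beta\in\mathcal B$, $\bar\cA_u^{-1}\to\cA_u^{-1}$ in both norms, and $\bar b-b^*$ and its $\beta$-derivative tend to zero in supremum norm. The same holds in probability for $\wh\cA_u^{-1}$ and $\wh b$, uniformly in $u\in\{U_1,\dots,U_N\}$ and $\beta\in\mathcal B$.
\end{Lem}

The correction term $\eta(x_i)$ of ZM is now (\ref{eq:eta}) with $\rho_i=K_h(u_i-u)L_{u,z_i}(s-b^*)$ and $\cA=f_U(u)\cA_u$, integrated also over $u\in\mathcal U$. It depends on $h$, so their variance formula is read as a limit.

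\begin{Th}\label{th:general}
Assume (\ref{eq:general}), (A1)--(A3), (B4), (B5) and (C1)--(C3). Whatever the working mechanism, (\ref{eq:exp}) holds with $\theta_N$ from (\ref{eq:theta}), and $\var\{S-\eta(X)\}\to B$. Consequently
\[
\sqrt N(\wh\beta-\beta_0)\to N\{0,A^{-1}B(A^{-1})\trans\}
\]
in distribution if and only if $\sqrt N\theta_N\to0$. In particular, the limit holds whenever the smoothing bias has the nominal order $O(h^m)$.
\end{Th}

\begin{Rem}
If $\pi^*=\pi$, then $\theta_N=0$ by Lemma \ref{lem:mean}. In general, (\ref{eq:int}) and (\ref{eq:key}) give $|\theta_N|\le CE\|\bar F_U-F_U\|_{\rm TV}$. If $f_X$ has $m$ bounded derivatives in $u$, Taylor's formula bounds this distance by $Ch^m$ wherever the kernel window lies inside $\mathcal U$. When $\mathcal U$ is an interval, the remaining points have probability $O(h)$ and distance $O(h)$. Hence $\theta_N=O(h^m)$ when $d=1$ and $m=2$.
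\end{Rem}

Kernels of higher order lose their accuracy at a boundary; see, for instance, \citet{bertin2018}. The next example shows that this can defeat the conclusion of Theorem 2 of ZM, even in a smooth model.

\begin{Ex}\label{ex}
Let $U$ be uniform on $[0,1]$, and let $Z$ and $Y$ be binary with
\[
\pr(Z=1\mid u)=(1+u)/3,\qquad \operatorname{logit}\pr(Y=1\mid x)=\beta z,\qquad\beta_0=0 .
\]
Take $\pi(y,u)=(2+yu)/4$, $\pi^*=1/2$, $h=N^{-1/6}$ and the fourth order kernel $K(v)=\frac{15}{32}(1-v^2)(3-7v^2)$ on $[-1,1]$. Conditions (A1)--(A3), (B4), (B5) and (C1)--(C3) all hold, but $\sqrt N\theta_N\to\infty$.
\end{Ex}

\section{Discussion}\label{sec:disc}

The proof uses two features of the ZM procedure. The conditional law of an observation is affine in the mechanism, which gives (\ref{eq:key}). The integral equation involves only the covariates, so its solution can be held fixed by conditioning. Together they explain both the robustness to the working model and the form of the variance.

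Our results concern the root near $\beta_0$ and do not exclude distant roots. We have not treated the alternative estimators in Section 5 of ZM. Example \ref{ex} suggests correcting the weights at the boundary when $d\ge2$, since (B5) then forces a kernel of higher order.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Lemma \ref{lem:mean}}

The conditional mean is $\int c\pi f\,d\mu-(1-\int\pi f\,d\mu)M_x(c)$. By the definition of $M_x$, this expression vanishes when $\pi$ is replaced by $\pi^*$. Subtracting the two versions leaves $\int(\pi-\pi^*)\{c+M_x(c)\}f\,d\mu$, which is (\ref{eq:key}). The other claims follow from (A1), the Cauchy--Schwarz inequality and
\[
\ip{a}{L_xc}=\int ac\,\pi^*f\,d\mu+\Big(1-\int\pi^*f\,d\mu\Big)M_x(a)M_x(c).\tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lem:cond}}

Given $\XX$, the differences $D_i=\wh S_i-S_i$ are independent. By (ii) and Chebyshev's inequality, $N^{-1/2}\sum_i\{D_i-E(D_i\mid\XX)\}=o_p(1)$. With (i), this reads
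\[
\sqrt N\Psi_N(\beta_0)=N^{-1/2}\sum_i\{S_i-g(X_i)\}+\sqrt N\theta_N+o_p(1).
\]
In particular $\Psi_N(\beta_0)=o_p(\epsilon_N)$ for some $\epsilon_N\to0$. By (iii), with probability tending to one the map $\beta\mapsto\beta-A^{-1}\Psi_N(\beta)$ is a contraction of the ball $|\beta-\beta_0|\le\epsilon_N$ into itself. Its fixed point is a consistent root. For any consistent root, (iii) gives $0=\Psi_N(\beta_0)+\{A+o_p(1)\}(\wh\beta-\beta_0)$, and (\ref{eq:exp}) follows.\hfill$\square$

\subsection{Proof of Theorem \ref{th:special}}

\emph{Least squares.} Let $F$ be the true or the empirical law of $X$, and put $Q(a,c)=\int\ip{a}{L_xc}F(dx)$. By Lemma \ref{lem:mean}, $Q$ is an inner product on $L^2\{f(y\mid x;\beta_0)\mu(dy)F(dx)\}$. It is equivalent to the usual one, with constants free of $F$ and $\beta\in\mathcal B$. Equation (\ref{eq:int}) says that $b$ is the $Q$-projection of $s$ onto the functions of $y$ alone, so it has a unique solution. We use the version given pointwise by the equation itself,
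\begin{equation}\label{eq:point}
b(y)=\frac{\int\{s+M_x(s-b)\}f\,dF}{\int f\,dF}.
\end{equation}

Call a function of $\beta\in\mathcal B$ \emph{regular} if it and its derivative are bounded and uniformly continuous, with bounds and moduli free of $F$, $x$ and $y$. Sums, products and bounded inverses preserve this property. By (C1), $s$ and $f(\cdot;\beta)/f(\cdot;\beta_0)$ are regular in supremum norm. Hence $Q$ is regular in operator norm, $b$ is regular in the $L^2$ norm above, and $M_x(s-b)$ is regular in $L^2(F)$. Applying Cauchy--Schwarz to (\ref{eq:point}) shows that $b(y)/\gamma(y)$ is regular, where
\[
\lambda(y)=\int f(y\mid x;\beta_0)\,dF,\qquad \gamma(y)=\Big\{\int f^2(y\mid x;\beta_0)\,dF\Big\}^{1/2}\Big/\lambda(y).
\]
By (A3), $Ef^2(y\mid X)\le w_2(y,y)/\delta\le C$. So $\gamma$ is bounded for the true law, and $b^*(y)$ and $S$ are regular. From now on $Q,\lambda,\gamma$ refer to the empirical law, for which
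\begin{equation}\label{eq:env}
E\Big\{N^{-1}\sum_i\gamma(Y_i)\Big\}=E\int\gamma\lambda\,d\mu\le\int\{Ef^2(y\mid X)\}^{1/2}d\mu\le C .
\end{equation}

\emph{Hypotheses (i) and (ii).} By (\ref{eq:exact}), (i) holds with $\theta_N=0$. Let $e=\wh b-b^*$ and $\wh\rho=N^{-1}\sum_iL_{X_i}(s-b^*)$. The projection property gives $Q(e,e)=Q(e,s-b^*)=\ip{e}{\wh\rho}$. Since $|\wh\rho|\le C\lambda$, Cauchy--Schwarz yields
\[
N^{-1}\sum_iE(|T_{O_i}e|^2\mid\XX)\le C\int e^2\lambda\,d\mu\le C\int_{\lambda>0}\frac{\wh\rho^{\,2}}{\lambda}\,d\mu\le C\int|\wh\rho|\,d\mu .
\]
Each $\wh\rho(y)$ has mean zero and variance at most $C/N$, so (ii) holds.

\emph{Hypothesis (iii).} By regularity and (\ref{eq:env}), the modulus of continuity of $\dot\Psi_N$ is at most $O_p(1)$ times a fixed modulus. It therefore suffices to consider $\dot\Psi_N(\beta_0)$. Its conditional variance is at most $C/N$, because the derivative of $\wh b$ is bounded in $L^2(\lambda\,d\mu)$. To find its conditional mean, differentiate (\ref{eq:exact}) under the integral, using the envelope $\gamma\lambda$. By (ii) and the law of large numbers,
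\[
E\{\dot\Psi_N(\beta_0)\mid\XX\}=-N^{-1}\sum_iE\{\wh S_i\,s(Y_i,X_i)\trans\mid\XX\}=-E(Ss\trans)+o_p(1).
\]
Differentiating $E_\beta S(\beta)=0$ gives $A=-E(Ss\trans)$. This proves (iii). Lemma \ref{lem:cond} and the central limit theorem now give the normal limit.

\emph{The correction term.} By Lemma \ref{lem:mean} and (A3), $\cA$ is bounded, symmetric and coercive on $L^2(\mu)$ for $\ip\cdot\cdot$, hence invertible. Also $\rho_i\in L^2(\mu)$ almost surely. Identity (\ref{eq:key}) with $\pi\equiv1$ reads $\int cf\,d\mu=\int(1-\pi^*)L_xc\,d\mu$. Averaging over the covariate gives
\begin{equation}\label{eq:adj}
\int c\,w_1\,d\mu=\int(1-\pi^*)\cA c\,d\mu .
\end{equation}
Taking $c=\cA^{-1}\rho_i$ turns (\ref{eq:eta}) into $\eta(x_i)=\int(\pi-\pi^*)\rho_i\,d\mu=g(x_i)$.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:cons}}

Each of the three equations has the form $\cA b=v$, where $\cA c=\lambda c+\int\kappa(\cdot,t)c(t)\mu(dt)$. The coefficients $\lambda,\kappa,v$ and their $\beta$-derivatives are integrals $\int\phi\,dF$. By (A1), (C1) and (C3), the integrands $\phi$, indexed by $(y,t,u,\beta)$, form a bounded equicontinuous family $\Phi$ on $\mathcal Z$.

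By (A3), $f_U=\int w_1d\mu\le C$, so $\lambda\ge C^{-1}$ when $F=F_u$. Lemma \ref{lem:mean} then makes $\cA_u$ symmetric and coercive, hence boundedly invertible on $L^2(\mu)$. The identity $c=(\cA_uc-\int\kappa c\,d\mu)/\lambda$ transfers this bound to the supremum norm.

Next, $|k|\le Ch^{-d}$ and $E|k(u,U)|\le C$. For any measurable $\phi$ with $|\phi|\le1$,
\begin{equation}\label{eq:mom}
E\Big|\int\phi(X_i,z)(\wh F_{U_i}-\bar F_{U_i})(dz)\Big|^4\le C(Nh^d)^{-2}.
\end{equation}
Indeed, the integral is an average of $N$ terms bounded by $Ch^{-d}$. Given $X_i$, those with $j\ne i$ are independent and centered, with variance at most $Ch^{-d}$. Expanding the fourth power gives (\ref{eq:mom}).

Since $N(Nh^d)^{-2}\to0$, a union bound gives $\max_i|\int\phi\,d(\wh F_{U_i}-\bar F_{U_i})|=o_p(1)$ for each $\phi\in\Phi$. The same argument with $|k|$ gives $\max_i\|\wh F_{U_i}\|_{\rm TV}=O_p(1)$. By (C3) and compactness,
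\[
\int\phi\,d(\bar F_u-F_u)=E\Big\{k(u,U)\int\phi\,d(F_U-F_u)\Big\}\to0
\]
uniformly in $u$. The Arzel\`a--Ascoli theorem provides finite $\epsilon$-nets for $\Phi$, so both convergences are uniform over $\Phi$. Thus the coefficients and their derivatives converge uniformly. The lemma follows from continuity of inversion, with $b=\cA^{-1}v$ and $\dot b=\cA^{-1}(\dot v-\dot\cA b)$.\hfill$\square$

\subsection{Proof of Theorem \ref{th:general}}

We work on the event that all $\wh\cA_{U_i}^{-1}$ are bounded by a fixed large constant. This event is determined by $\XX$ and has probability tending to one. By Lemma \ref{lem:cons}, $\wh S_i-S_i$ and its derivative are $o_p(1)$ uniformly in $i$, $\beta$ and the values of $(R_i,Y_i)$. Also $S$ and $\dot S$ are bounded and equicontinuous in $\beta$. This gives (ii) and (iii) of Lemma \ref{lem:cond}. Lemma \ref{lem:cons} also gives $\theta_N\to0$, so it remains to check the expansion in (i).

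\emph{An exact identity.} Define the uniformly bounded functions
\[
\bar\rho_x=L_x(s-\bar b),\qquad \bar g(x)=\ip{\omega}{\bar\rho_x},\qquad a_x=\bar\cA_u^{-1}L_x\omega .
\]
Then $E\bar g(X)=\theta_N$ and $\int\bar\rho_{u,z}\bar F_u(dz)=0$. Let a subscript $i$ denote evaluation at $X_i$ or $U_i$, and put $e_i=\wh b_i-\bar b_i$. The equation for $\wh b_i$ is $\wh\cA_ie_i=\int\bar\rho_{U_i,z}\wh F_i(dz)$. By symmetry,
\[
\ip{\omega}{L_{X_i}e_i}=\ip{\bar\cA_ia_i}{e_i}=\ip{a_i}{\wh\cA_ie_i}-\ip{(\wh\cA_i-\bar\cA_i)a_i}{e_i}.
\]
With $H(x,x')=k(u,u')\ip{a_x}{\bar\rho_{u,z'}}$, Lemma \ref{lem:mean} therefore gives
\begin{equation}\label{eq:id}
NE(\Psi_N\mid\XX)=\sum_i\bar g(X_i)-\frac1N\sum_{i,j}H(X_i,X_j)+\sum_i\ip{(\wh\cA_i-\bar\cA_i)a_i}{e_i}.
\end{equation}

\emph{The last sum.} At each $y$, both $(\wh\cA_i-\bar\cA_i)a_i$ and $\wh\cA_ie_i$ are integrals of the kind in (\ref{eq:mom}). Their squared $L^2(\mu)$ norms thus have expectation at most $C/(Nh^d)$. As $\|e_i\|_2\le C\|\wh\cA_ie_i\|_2$, Cauchy--Schwarz shows that the last sum in (\ref{eq:id}) is $O_p(h^{-d})$.

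\emph{The double sum.} Let $H_2(x')=EH(X,x')$. Because $EH(x,X)=0$, the function $H(x,x')-H_2(x')$ has mean zero in each argument. It is bounded by $Ch^{-d}$, and its values at distinct unordered pairs $\{i,j\}$ with $i\ne j$ are uncorrelated. Bounding the $N$ diagonal terms directly and the others in mean square gives
\[
\frac1N\sum_{i,j}H(X_i,X_j)=\sum_jH_2(X_j)+O_p(h^{-d}),\qquad EH_2(X)=0 .
\]

\emph{The cancellation.} Compare
\[
H_2(x')=\int_{\mathcal U}K_h(u'-u)\frac{f_U(u)}{p_h(u)}\ip{\bar\cA_u^{-1}\cA_u\omega}{\bar\rho_{u,z'}}\,du
\quad\text{with}\quad
g_h(x')=\int_{\mathcal U}K_h(u'-u)g(u,z')\,du .
\]
By Lemma \ref{lem:cons}, the inner product tends to $g(u,z')$ uniformly, and $\bar g\to g$ uniformly. Moreover $p_h=K_h*f_U\to f_U$ in $L^1$, $p_h\ge C^{-1}$ and $E|K_h(U-u)|\le C$. Hence $E|H_2(X)-g_h(X)|\to0$. Lebesgue's differentiation theorem, applied to $g(\cdot,z)1_{\mathcal U}$ for each $z$, gives $g_h(X)\to g(X)$ almost surely. All these functions are uniformly bounded, so $\bar g$, $H_2$ and $g_h$ converge to $g$ in mean square.

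It follows that $\sum_j\{\bar g(X_j)-H_2(X_j)\}$ has mean $N\theta_N$ and variance $o(N)$. Since $h^{-d}=o(\sqrt N)$, (\ref{eq:id}) proves (i), and Lemma \ref{lem:cond} gives (\ref{eq:exp}). The normalized sum in (\ref{eq:exp}) tends to $N(0,B)$. A deterministic shift preserves this limit exactly when the shift tends to zero, which proves the equivalence. If $\theta_N=O(h^m)$, the shift tends to zero by (B5).

Finally, (\ref{eq:adj}) holds at each $u$ with $\cA=f_U(u)\cA_u$. It gives $\eta=g_h$, so $\var\{S-\eta(X)\}\to B$.\hfill$\square$

\subsection{Verification of Example \ref{ex}}

Write $\tau(u)=F_u\{1\}=(1+u)/3$ and $\bar\tau(u)=\bar F_u\{1\}$. At $\beta_0$ we have $f=1/2$ and $s=z(y-1/2)$, and $L_x$ does not depend on $x$. Hence $b^*=\tau(u)(y-1/2)$, $\bar b=\bar\tau(u)(y-1/2)$ and $S=R\{Z-\tau(U)\}(Y-1/2)$. Differentiating $E_\beta S(\beta)=0$ gives
\[
A=-E(Ss)=-E[RZ\{1-\tau(U)\}]/4<0 .
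\]
For $0\le t\le1$ put
\[
G(t)=\int_{-1}^tK(v)\,dv,\qquad J(t)=\int_t^1vK(v)\,dv=\tfrac5{64}(1-t^2)^2(1-7t^2).
\]
The function $G$ increases from $1/2$ on $[0,\sqrt{3/7}]$ and then decreases to $1$. Thus $p_h\ge1/2$ for $h<1/2$, and the remaining conditions are immediate.

The difference $\tau-\bar\tau$ is $O(h)$ on $[0,h]$, vanishes on $[h,1-h]$, and equals $hJ(t)/\{3G(t)\}$ at $u=1-ht$. Since $E\{R(Y-1/2)\mid X\}=U/16$,
\[
\theta_N=\frac1{16}\int_0^1u\{\tau(u)-\bar\tau(u)\}\,du=\frac{h^2}{48}\int_0^1\frac{J(t)}{G(t)}\,dt+O(h^3).
\]
Let $t_0=1/\sqrt7$, so that $G(t_0)=1/2+67/(56\sqrt7)<1$. Both $J$ and $1/G-1/G(t_0)$ are positive on $(0,t_0)$ and negative on $(t_0,1)$. Also $\int_0^1J\,dt=\int_0^1v^2K(v)\,dv=0$. Therefore
\[
\int_0^1\frac JG\,dt=\int_0^1J\Big\{\frac1G-\frac1{G(t_0)}\Big\}dt>0,
\]
and $\sqrt N\theta_N$ grows like $N^{1/6}$.\hfill$\square$

\end{document}
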